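\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\Sf}{S_{\mathrm{f}}}
\newcommand{\deltac}{\delta^{\mathrm{C}}}
\newcommand{\OC}{O^{\mathrm{C}}}
\newcommand{\DBA}{D_{\mathrm{BA}}^{\mathrm{C}}}
\newcommand{\GBA}{G_{\mathrm{BA}}^{\mathrm{C}}}
\newcommand{\dMAX}{d_{\mathrm{MAX}}}
\newcommand{\Ch}{C_{\mathrm{H}}}
\newcommand{\Dh}{D_{\mathrm{H}}}
\newcommand{\Oh}{\mathcal{O}_{\mathrm{H}}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ap}{\mathbf{A}}
\newcommand{\Bp}{\mathbf{B}}
\newcommand{\Cp}{\mathbf{C}}
\newcommand{\Fp}{\mathbf{F}}
\newcommand{\Hp}{\mathbf{H}}
\newcommand{\Kp}{\mathbf{K}}
\newcommand{\Lp}{\mathbf{L}}
\newcommand{\gp}{\mathbf{g}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
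\DeclareMathOperator{\dom}{dom}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Recurrence for temporal logic control of linear plants\\
through a bound on flow intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bisoffi and Dimarogonas coupled the B\"uchi automaton of a feasible linear temporal logic formula with a linear plant under stabilizing output feedback, and proved that an open, unbounded set encoding acceptance is uniformly globally recurrent for the resulting hybrid system. We give an elementary proof of this theorem under the same assumptions. One application of the variation-of-constants formula bounds the length of every flow interval, uniformly over compact sets of initial conditions, and recurrence follows by counting jumps. No Lyapunov function and no general theorem on hybrid systems is needed. The resulting explicit time bound holds for the first visit to the set and for all later ones.
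\end{abstract}

\section{Introduction}

Tasks such as visiting some regions over and over, in a prescribed order, are naturally written in linear temporal logic (LTL, see \cite{baier,belta}). The words that satisfy an LTL formula are those accepted by a suitable B\"uchi automaton (BA). If this automaton selects the setpoints of a continuous-time plant, the closed loop is a hybrid system in the sense of \cite{goebel}.

Acceptance requires infinitely many visits to certain states of the BA, and its counterpart for hybrid systems is recurrence of a set. Recurrence of open, bounded sets was characterized by Lyapunov-like functions in \cite{subbaraman}. Related certificates were given in \cite{bisoffi18} for syntactically co-safe formulae with state feedback, and in \cite{han} for temporal operators. Bisoffi and Dimarogonas \cite{bisoffi21} then designed a hybrid controller for a feasible LTL formula and a square, controllable and observable linear plant with no invariant zero at the origin. Their main result \cite[Prop.~2]{bisoffi21} is uniform global recurrence of a set $\Oh$ where the BA is in an accepting state and the output is in the current target region. Since $\Oh$ is unbounded, they first extend the Lyapunov-like conditions of \cite{subbaraman} to unbounded sets, then relax them to allow growth at jumps, and finally construct a function that meets the relaxed conditions. We are not aware of another proof.

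In this work we obtain that result directly from the definition of recurrence. A jump of the closed loop changes neither the continuous state nor the Hurwitz matrix that governs it, but only a constant forcing term. Seen from the \emph{current} setpoint, all earlier setpoints therefore amount to a bounded input that was switched off at the latest jump. Hence the output error decays exponentially from that jump on, with a constant that does not depend on the number or the timing of the earlier jumps. Flowing requires this error to stay above a positive threshold, so the flow intervals have uniformly bounded length. A bounded number of jumps then leads to an accepting state.

The ingredients are known. The hybrid system and the count of jumps are from \cite{bisoffi21}, and the graph distance to accepting states served earlier as a measure of progress in \cite{ding,bisoffi18}. Our integral estimate is the classical one for a stable linear system with bounded input. It is used in \cite[proof of Prop.~1]{dellarossa} to bound solutions of switched affine systems, and we only center it at the current setpoint. Travel times between neighborhoods of successive equilibria were bounded through Lyapunov functions in \cite[Thm.~2.1]{makarenkov}, and running stabilizing controllers one after another is the idea of sequential composition \cite{burridge}.

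Our main contribution is to show that this single estimate (Lemma~\ref{lem:flow}) replaces the whole Lyapunov argument for \cite[Prop.~2]{bisoffi21}, which we restate as Proposition~\ref{prop:main}. As a second contribution, the estimate gives one explicit bound on the wait for the next visit to $\Oh$, valid at all times along maximal solutions from a given compact set (Corollary~\ref{cor:return}).

Section~\ref{sec:prel} recalls hybrid solutions and recurrence, and Section~\ref{sec:BA} treats the automaton. Section~\ref{sec:plant} adds the plant and states the results. An example is in Section~\ref{sec:ex}. The appendix contains the proofs.

\textit{Notation:} $\nat$ is the set of nonnegative integers, and $(v,w)$ is the column obtained by stacking $v$ and $w$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. $\Ba(v,r)$ and $\Ba(v,r)^\circ$ are the closed and open balls of radius $r$ around $v$.

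\section{Preliminaries}
\label{sec:prel}

Following \cite{goebel}, consider a hybrid system with state $x\in\real^n$,
\begin{equation}
\label{eq:hs}
\dot x=f(x),\quad x\in C,\qquad\qquad x^+\in G(x),\quad x\in D.
\end{equation}
The domain $\dom\phi$ of a \emph{solution} $\phi$ is a finite or infinite union of sets $I^j\times\{j\}$, $j=0,1,\dots$. The \emph{flow intervals} are $I^j=[t_j,t_{j+1}]$ with $0=t_0\le t_1\le\cdots$, except that the last one, if there is one, may be open on the right and possibly unbounded. A solution obeys three rules:
\begin{itemize}
\item $\phi(0,0)\in C\cup D$;
\item $\phi(\cdot,j)$ is locally absolutely continuous, and $\phi(t,j)\in C$ and $\dot\phi(t,j)=f(\phi(t,j))$ for almost all $t\in I^j$;
\item if $I^j$ is not the last interval, then $\phi(t_{j+1},j)\in D$ and $\phi(t_{j+1},j+1)\in G(\phi(t_{j+1},j))$.
\end{itemize}
It is \emph{maximal} if it has no proper extension, and \emph{complete} if $\dom\phi$ is unbounded.

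\begin{definition}[{\cite[Def.~2]{subbaraman}}]
\label{def:UGR}
A set $\mathcal{O}\subset\real^n$ is \emph{uniformly globally recurrent} (UGR) for \eqref{eq:hs} when the following hold.
\begin{itemize}
\item[(i)] No solution escapes to infinity in finite time while flowing.
\item[(ii)] Every compact set $\Kc$ admits $T>0$ such that every maximal solution $\phi$ from $\Kc$ satisfies either $t+j<T$ on all of $\dom\phi$, or $\phi(t,j)\in\mathcal{O}$ for some $(t,j)\in\dom\phi$ with $t+j\le T$.
\end{itemize}
\end{definition}

Our proofs rely on two textbook facts on linear systems \cite{hespanha}. If $\Fp$ is Hurwitz, then $|e^{\Fp t}|\le c_0e^{-at}$ for some $c_0,a>0$ and all $t\ge0$. If $z$ is absolutely continuous and $\dot z=\Fp z+w$ almost everywhere, with $w$ piecewise constant, then
\begin{equation}
\label{eq:voc}
z(t)=e^{\Fp t}z(0)+\int_0^t e^{\Fp(t-\sigma)}w(\sigma)\,d\sigma .
\end{equation}

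\section{B\"uchi automaton and number of jumps to acceptance}
\label{sec:BA}

The specification is given through its automaton.

\begin{definition}[{see \cite{belta}}]
A BA consists of finite sets $S\subset\nat$ of states and $O\subset\nat$ of observations, sets $S_0\subset S$ and $\Sf\subset S$ of initial and accepting states, and a set-valued transition map $\delta\colon S\times O\rightrightarrows S$. It \emph{accepts} the word $o_0o_1\dots$ if some sequence with $s_0\in S_0$ and $s_{j+1}\in\delta(s_j,o_j)$ for all $j\in\nat$ has $s_j\in\Sf$ for infinitely many $j$.
\end{definition}

Regard the BA as a digraph where the successors of $s$ are the elements of $\delta(s,O):=\bigcup_{o\in O}\delta(s,o)$. In \cite{bisoffi21} the formula is assumed feasible, and the states that cannot lead to acceptance are discarded. The remaining automaton satisfies the next assumption.

\begin{assumption}
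\label{ass:BA}
$S\neq\emptyset$, and from every state one can reach an accepting state that lies on a cycle.
\end{assumption}

Let $d(s)\in\nat$ be the number of edges of a shortest path from $s$ to $\Sf$, so that $d(s)=0$ exactly when $s\in\Sf$, and let $\dMAX:=\max_{s\in S}d(s)$. The controller of \cite{bisoffi21} retains the transitions
\begin{equation}
\label{eq:deltac}
\deltac(s,o):=
\begin{cases}
\{s'\in\delta(s,o)\colon d(s')<d(s)\}, & s\notin\Sf,\\
\{s'\in\delta(s,o)\colon d(s')=\min_{q\in\delta(s,O)}d(q)\}, & s\in\Sf,
\end{cases}
\end{equation}
and the observations $\OC_s:=\{o\in O\colon\deltac(s,o)\neq\emptyset\}$. Its logical state $\chi=(s,o)$ evolves as
\begin{equation}
\label{eq:logic}
\chi^+\in\GBA(\chi):=\{(s',o')\colon s'\in\deltac(s,o),\ o'\in\OC_{s'}\},\qquad
\chi\in\DBA:=\{(s,o)\colon s\in S,\ o\in\OC_s\}.
\end{equation}
By definition, $\GBA(\chi)\subset\DBA$. We need two more properties.

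\begin{lemma}
\label{lem:BA}
Under Assumption~\ref{ass:BA}: (i)~among any $\dMAX+1$ consecutive values $(s,o)$ of a solution to \eqref{eq:logic}, at least one has $s\in\Sf$; (ii)~no set $\OC_s$, $s\in S$, is empty.
\end{lemma}

\section{Continuous-time plant and recurrence of the closed loop}
\label{sec:plant}

Consider the plant
\[
\dot\xi=\Ap\xi+\Bp u,\qquad y=\Cp\xi,\qquad \xi\in\real^\nu,\ u\in\real^m,\ y\in\real^p,
\]
and a region $Y_o\subset\real^p$ for each $o\in O$. The hypotheses and design choices of \cite{bisoffi21} are collected in the next two assumptions.

\begin{assumption}
\label{ass:regions}
The regions $Y_o$ are open and pairwise disjoint. For each $o\in O$, a setpoint $y_o$ and a radius $\rho_o>0$ are chosen with $\Ba(y_o,\rho_o)\subset Y_o$.
\end{assumption}

\begin{assumption}
\label{ass:plant}
The plant is controllable and observable, $m=p$, and $\smat{\Ap&\Bp\\ \Cp&0}$ is invertible. Gains $\Kp$ and $\Lp$ are chosen with $\Ap-\Bp\Kp$ and $\Ap-\Lp\Cp$ Hurwitz.
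\end{assumption}

Let $(\xi_o,u_o)$ solve $\Ap\xi_o+\Bp u_o=0$ and $\Cp\xi_o=y_o$. While $o$ is the target observation, the plant is driven by
\[
u=u_o-\Kp(\hat\xi-\xi_o),\qquad \dot{\hat\xi}=\Ap\hat\xi+\Bp u+\Lp(y-\Cp\hat\xi).
\]
For $\zeta:=(\xi,\hat\xi)$, this gives $\dot\zeta=\Fp\zeta+\gp_o$ and $y=\Hp\zeta$, where
\[
\Fp:=\bmat{\Ap&-\Bp\Kp\\ \Lp\Cp&\Ap-\Bp\Kp-\Lp\Cp},\qquad
\gp_o:=\bmat{\Bp\Kp\xi_o+\Bp u_o\\ \Bp\Kp\xi_o+\Bp u_o},\qquad
\Hp:=\bmat{\Cp&0}.
\]
Substitution shows that $\zeta_o:=(\xi_o,\xi_o)$ satisfies
\begin{equation}
\label{eq:equil}
\Fp\zeta_o+\gp_o=0,\qquad \Hp\zeta_o=y_o .
\end{equation}
In the coordinates $(\xi,\xi-\hat\xi)$, the matrix $\Fp$ becomes $\smat{\Ap-\Bp\Kp&\Bp\Kp\\0&\Ap-\Lp\Cp}$. So $\Fp$ is Hurwitz, and we can fix $c,a>0$ with
\begin{equation}
\label{eq:decay}
|\Hp e^{\Fp t}|\le c\,e^{-at}\qquad\forall t\ge0 .
\end{equation}

The logic advances when the output reaches the ball around its setpoint. With state $(\chi,\zeta)=(s,o,\zeta)$, the hybrid system \cite[(18)]{bisoffi21} is
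\begin{equation}
\label{eq:CL}
\begin{aligned}
\dot\chi&=0, & \dot\zeta&=\Fp\zeta+\gp_o, &
(\chi,\zeta)&\in\Ch:=\{(\chi,\zeta)\colon\chi\in\DBA,\ |\Hp\zeta-y_o|\ge\rho_o\},\\
\chi^+&\in\GBA(\chi), & \zeta^+&=\zeta, &
(\chi,\zeta)&\in\Dh:=\{(\chi,\zeta)\colon\chi\in\DBA,\ |\Hp\zeta-y_o|\le\rho_o\}.
\end{aligned}
\end{equation}
Along a solution, $\chi$ has a constant value $(s_j,o_j)\in\DBA$ on each $I^j$, and these values obey \eqref{eq:logic}. Jumps leave $\zeta$ unchanged, so we write $\zeta(t)$ for $\zeta(t,j)$. This function is absolutely continuous on $[0,t]$ whenever $(t,j)$ is in the domain of the solution.

\subsection{A uniform bound on flow intervals}

Given a compact set $\Kc\subset\real^{2+2\nu}$, choose $R>0$ such that $|\zeta-\zeta_{o'}|\le R$ for all $(\chi,\zeta)\in\Kc$ and all $o'\in O$. Define
\begin{equation}
\label{eq:tau}
\rho:=\min_{o\in O}\rho_o,\qquad
\Delta:=\max_{o,o'\in O}|\gp_o-\gp_{o'}|,\qquad
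\tau:=\frac1a\log\Big(1+\frac{c\,(R+\Delta/a)}{\rho}\Big).
\end{equation}
The next lemma is our only estimate on the continuous dynamics.

\begin{lemma}
\label{lem:flow}
Under Assumptions~\ref{ass:BA}--\ref{ass:plant}, every solution $\phi$ to \eqref{eq:CL} from the compact set $\Kc$ satisfies $t-t_j\le\tau$ for all $(t,j)\in\dom\phi$.
\end{lemma}

\subsection{Recurrent set and acceptance}

A first consequence is the completeness statement \cite[Lemma~5]{bisoffi21}. We use it for acceptance, but not for recurrence.

\begin{lemma}
\label{lem:complete}
Under Assumptions~\ref{ass:BA}--\ref{ass:plant}, every maximal solution to \eqref{eq:CL} jumps infinitely often, and is thus complete.
\end{lemma}

The set in \cite[(19)]{bisoffi21} is
\begin{equation}
\label{eq:Oh}
\Oh:=\bigcup_{s\in\Sf,\ o\in\OC_s}\Ba\big((s,o),\tfrac13\big)^\circ\times\{\zeta\in\real^{2\nu}\colon\Hp\zeta\in Y_o\},
\end{equation}
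where the balls of radius $\frac13$ only serve to make the set open. Since $\Ba(y_o,\rho_o)\subset Y_o$, every jump from an accepting state starts in $\Oh$:
\begin{equation}
\label{eq:incl}
(s,o,\zeta)\in\Dh\ \text{ and }\ s\in\Sf\quad\Longrightarrow\quad(s,o,\zeta)\in\Oh .
\end{equation}
Lemmas~\ref{lem:BA} and~\ref{lem:flow} then give the main result.

\begin{proposition}[{\cite[Prop.~2]{bisoffi21}, with an explicit time}]
\label{prop:main}
Under Assumptions~\ref{ass:BA}--\ref{ass:plant}, the set $\Oh$ is open, unbounded, and UGR for \eqref{eq:CL}. For a compact set $\Kc$ and $\tau$ as in \eqref{eq:tau}, item~(ii) of Definition~\ref{def:UGR} holds with
\begin{equation}
\label{eq:T}
T:=(\dMAX+1)(\tau+1).
\end{equation}
\end{proposition}

Because $\tau$ does not depend on $j$, the same $T$ works along the entire solution.

\begin{corollary}
\label{cor:return}
Under Assumptions~\ref{ass:BA}--\ref{ass:plant}, let $\phi$ be a maximal solution to \eqref{eq:CL} from a compact set $\Kc$, and let $T$ be as in \eqref{eq:T}. For every $(t,j)\in\dom\phi$ there is $(t',j')\in\dom\phi$ with
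\[
\phi(t',j')\in\Oh,\qquad t+j\le t'+j'<t+j+T .
\]
If $s_0\in S_0$, the BA accepts the word $o_0o_1\dots$ generated at the jumps of $\phi$.
\end{corollary}

\begin{remark}
As in \cite{bisoffi21}, the word records the regions occupied at jump times. Between jumps, the output may cross other regions. If the intended semantics forbids this, an additional avoidance controller is required \cite[Rem.~1]{bisoffi21}, and we make no claim about it.
\end{remark}

We close the section by comparing the two proofs.

\begin{remark}
The proof in \cite{bisoffi21} uses the function $d(s)+\lambda W(\zeta,o)$. Here $W$ comes from a Lyapunov equation, and $\lambda$ is tuned between a lower bound imposed by flows and an upper bound imposed by jumps. A flow inequality, a jump inequality and a balance between their rates are verified, and the general criterion \cite[Prop.~1]{bisoffi21} is applied. That criterion rests in turn on the comparison lemma, and on an analysis of how maximal solutions end when the system is restricted to the complement of the recurrent set. Of all these steps we keep only the count of jumps, which enters there in the balance of rates. We need no restricted system and no regularity conditions on hybrid data, and the unboundedness of $\Oh$ has no effect on our argument. On the other hand, the criteria \cite[Lemma~4, Prop.~1]{bisoffi21} apply to hybrid systems other than \eqref{eq:CL}. We neither use nor reprove them.
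\end{remark}

\section{Numerical example}
\label{sec:ex}

We evaluate the constants for an integrator $\dot\xi=u$, $y=\xi$, that must visit both $Y_1=(-0.2,0.2)$ and $Y_2=(0.8,1.2)$ infinitely often. A BA for this task has $O=\{1,2\}$, $S=\{0,1,2\}$, $S_0=\{0\}$, $\Sf=\{2\}$ and
\[
\delta(s,1)=\{1\}\ \ \forall s\in S,\qquad \delta(1,2)=\{2\},\qquad \delta(0,2)=\delta(2,2)=\{0\}.
\]
Then $\dMAX=2$ and $\DBA=\{(0,1),(1,2),(2,1)\}$. Take $y_1=0$, $y_2=1$, $\rho_1=\rho_2=0.1$, $\Kp=1$ and $\Lp=2$, so that
\[
\Fp=\bmat{0&-1\\2&-3},\qquad \gp_o=\zeta_o=(y_o,y_o),\qquad
\Hp e^{\Fp t}=e^{-t}\bmat{2-e^{-t}&\ e^{-t}-1}.
\]
Thus \eqref{eq:decay} holds with $c=\sqrt5$ and $a=1$. For $\Kc=\DBA\times[0,1]^2$ we can take $R=\Delta=\sqrt2$, which yields $\tau=\log(1+20\sqrt{10})\approx4.16$ and $T\approx15.49$.

The maximal solution from $\chi=(0,1)$ and $\zeta=(1,1)$ has $\hat\xi=\xi$ and $\dot\xi=y_o-\xi$. Its first flow interval has length $\log10\approx2.30$, and all others have length $\log9\approx2.20$. Its first jump from the accepting state occurs at $(t,j)=(\log810,2)$, where it is in $\Oh$ and $t+j\approx8.70<T$.

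\section{Conclusions}

We have reproved the recurrence theorem of \cite{bisoffi21} under its original assumptions. Stability of the linear closed loop bounds the time between jumps, the automaton bounds the number of jumps before an accepting state, and the two bounds multiply to give the time in the definition of recurrence. The same bounds yield completeness of maximal solutions, a uniform time for later visits and, from initial states of the automaton, acceptance of the generated word.

\appendix

\textsc{Proof of Lemma~\ref{lem:BA}.}
(i) If none of these values had $s\in\Sf$, then by \eqref{eq:deltac} their distances $d(s)$ would be $\dMAX+1$ strictly decreasing integers in $\{1,\dots,\dMAX\}$, which is impossible.

(ii) By Assumption~\ref{ass:BA}, $s$ has a successor. Choose $o$ and $s'\in\delta(s,o)$ such that $s'$ minimizes $d$ over $\delta(s,O)$. If $s\notin\Sf$, the first edge of a shortest path from $s$ to $\Sf$ shows that $d(s')<d(s)$. So $s'\in\deltac(s,o)$ in both cases of \eqref{eq:deltac}, and $o\in\OC_s$. \hfill$\square$

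\medskip
\textsc{Proof of Lemma~\ref{lem:flow}.}
Fix $(t,j)\in\dom\phi$ with $t>t_j$, and set $z:=\zeta-\zeta_{o_j}$ on the \emph{whole} interval $[0,t]$. By \eqref{eq:equil},
\[
\dot z=\Fp z+w\ \text{ almost everywhere},\qquad w:=\gp_{o_i}-\gp_{o_j}\ \text{ in the interior of } I^i,\quad i=0,\dots,j.
\]
Hence $|z(0)|\le R$, $|w|\le\Delta$, and $w=0$ after $t_j$. The solution is in $\Ch$ almost everywhere on $[t_j,t]$, so $|\Hp z(t)|=|\Hp\zeta(t)-y_{o_j}|\ge\rho$ by continuity. Then \eqref{eq:voc} and \eqref{eq:decay} give
\[
\rho\ \le\ |\Hp z(t)|\ \le\ cR\,e^{-at}+\int_0^{t_j}c\,e^{-a(t-\sigma)}\Delta\,d\sigma\ \le\ c\Big(R+\frac{\Delta}{a}\Big)e^{-a(t-t_j)} .
\]
Taking logarithms, $t-t_j\le\tau$. \hfill$\square$

\medskip
\textsc{Proof of Lemma~\ref{lem:complete}.}
Suppose that a maximal solution $\phi$ has a last flow interval $I^j$. Lemma~\ref{lem:flow} with $\Kc=\{\phi(0,0)\}$ shows that $\bar t:=\sup I^j$ is finite. Solutions to $\dot\zeta=\Fp\zeta+\gp_{o_j}$ exist for all times, so maximality forces $\bar t\in I^j$. If $|\Hp\zeta(\bar t)-y_{o_j}|>\rho_{o_j}$, then $\phi$ can flow in $\Ch$ a little longer. Otherwise $\phi(\bar t,j)\in\Dh$ and $\phi$ can jump, because $\GBA(s_j,o_j)\neq\emptyset$ by $o_j\in\OC_{s_j}$ and Lemma~\ref{lem:BA}(ii). Both cases contradict maximality. \hfill$\square$

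\medskip
\textsc{Proof of Proposition~\ref{prop:main}.}
The set \eqref{eq:Oh} is a union of open sets. It is nonempty by $\Sf\neq\emptyset$ and Lemma~\ref{lem:BA}(ii), and it leaves $\hat\xi$ free, so it is unbounded.

\noindent\textit{Item (i) of Definition~\ref{def:UGR}.}
During flow, $\chi$ is constant and $\zeta$ solves an affine differential equation, so neither escapes in finite time.

\noindent\textit{Item (ii) of Definition~\ref{def:UGR}.}
Let $\phi$ be a solution from $\Kc$. Adding the bounds of Lemma~\ref{lem:flow} gives $t\le(j+1)\tau$ on $\dom\phi$. Therefore
\begin{equation}
\label{eq:early}
t+j<T\qquad\text{for all }(t,j)\in\dom\phi\text{ with }j\le\dMAX .
\end{equation}
If $\phi$ jumps at most $\dMAX$ times, \eqref{eq:early} is the first alternative in item~(ii). Otherwise, Lemma~\ref{lem:BA}(i) gives $i\le\dMAX$ with $s_i\in\Sf$, and $\phi$ jumps at $(t_{i+1},i)$. Then $\phi(t_{i+1},i)\in\Oh$ by \eqref{eq:incl} and $t_{i+1}+i<T$ by \eqref{eq:early}, which is the second alternative. \hfill$\square$

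\medskip
\textsc{Proof of Corollary~\ref{cor:return}.}
By Lemmas~\ref{lem:complete} and~\ref{lem:BA}(i), there is $i\in\{j,\dots,j+\dMAX\}$ with $s_i\in\Sf$, and $\phi$ jumps at $(t',j'):=(t_{i+1},i)$. By \eqref{eq:incl}, $\phi(t',j')\in\Oh$. We have $0\le j'-j\le\dMAX$, and Lemma~\ref{lem:flow} gives $0\le t'-t\le(\dMAX+1)\tau$. Adding these inequalities proves the first claim. Since $j\in\nat$ is arbitrary, infinitely many $s_i$ are accepting. As $s_{i+1}\in\deltac(s_i,o_i)\subset\delta(s_i,o_i)$ for all $i$, the word is accepted when $s_0\in S_0$. \hfill$\square$

\end{document}
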